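# The Price of a Polynomial-Time Safe Set for Edge-Weighted Online Bipartite Matching

Claude

*Autonomous unpublished manuscript*

Learning-augmented algorithms for Edge-weighted Online Bipartite Matching (EOBM) with free disposal protect their competitive ratio by confining a learned policy to a safe set. We ask how large this set can be if the algorithm runs in polynomial time. Fix a common capacity $c$ and a rational target $\sigma$ no larger than the optimal deterministic ratio. With unlimited computation, one can guarantee $\sigma$ against every policy and never override a policy that is itself $\sigma$-competitive. For $c$ above an absolute constant, and unless P = NP, we show that the best such guarantee in polynomial time is $\sigma-\Theta\big(\sigma(\sigma-\frac1{c+1})^+\big)$. The lower bound persists even if the algorithm may give up a small constant fraction of the policy's reward. For every $c\ge2$ and every $\sigma$ strictly between $\frac1{c+1}$ and the optimal ratio, membership in the largest safe set is PSPACE-hard. For $\sigma\le\frac1{c+1}$, one matching computation decides it.

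## 1 OVERVIEW

We study EOBM with **free disposal** [1]. A set $\mathcal U$ of offline vertices is given, each with $c$ slots. In round $t$, an online vertex reveals weights $w_{u,t}\ge0$ and is assigned to some $u\in\mathcal U$ or rejected. Missing edges have weight $0$, and an arrival with a single neighbor is called *private*. Each offline vertex keeps its $c$ largest assigned weights, and the reward $P$ is the sum of the kept weights. The offline optimum $P^*$ is the value of the programs in Fig. 1. The horizon is unknown, so a $\sigma$-competitive algorithm has $P\ge\sigma P^*$ after every round.

$$
\begin{array}{ll}
\max\ \sum_{u,t}w_{u,t}x_{u,t} &\qquad \min\ c\sum_u\alpha_u+\sum_t\beta_t\\
\text{s.t. } \sum_t x_{u,t}\le c,\ \ \sum_u x_{u,t}\le1,\ \ x\ge0 &\qquad \text{s.t. } \alpha_u+\beta_t\ge w_{u,t},\ \ \alpha,\beta\ge0
\end{array}
$$

Fig. 1. The offline problem and its dual.

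Write $q=c/(c+1)$ and $\gamma_i=1-q^i$. Then $\gamma_1=1/(c+1)$, and $\gamma_c\in[\frac12,1-\frac1e)$ is the optimal deterministic ratio [1, 2]. Throughout, $c$ and a rational $\sigma\in(0,\gamma_c]$ are fixed, and
$$\lambda=(\sigma-\gamma_1)^+ .$$

Yang's algorithm DULAM [3] enforces a chosen ratio by projecting machine-learned (ML) predictions into a safe dual set. A larger set leaves more decisions to the ML model. To see how far any such set can be enlarged, we allow arbitrary rules for accepting predictions.

A *policy* is a deterministic online algorithm for a given $\mathcal U$. A *wrapper* is an online algorithm, deterministic unless stated otherwise, that receives a proposed action with each arrival. A wrapper is

- **$\rho$-robust** if it is $\rho$-competitive for all proposals;
- **$\sigma$-transparent** if it carries out every proposal whenever the proposals are the actions of a $\sigma$-competitive policy.

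A history of arrivals and actions is **$\sigma$-safe** if some online continuation keeps $P\ge\sigma P^*$, now and under all future arrivals. These histories form the largest safe set. A wrapper that intervenes only to stay in this set is both $\sigma$-robust and $\sigma$-transparent. This is the minimal-interference shield of safe reinforcement learning [4], applied to EOBM. The only obstacle to using it is computation.

**Contribution.** The algorithms of [3, 5] use sufficient conditions for safety, and the condition in [5] refers to an expert algorithm. Consistency–robustness trade-offs for matching are studied in [6, 7, 8], and the impossibility results considered there are information-theoretic. For single-leg revenue management, a linear program gives the best consistency for each individual prediction [9]. We prove that EOBM has a computational barrier, and we determine its size up to an absolute constant.

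- A polynomial-time wrapper is $\sigma$-transparent and $(\sigma-2\sigma\lambda)$-robust (Theorem 3.1).
- Let $c\ge c_0$ and $\lambda>0$, and assume P ≠ NP. Every polynomial-time $(\sigma-\varepsilon\sigma\lambda)$-robust wrapper sometimes loses an $\varepsilon\sigma^2\lambda$ fraction of the reward of a $\sigma$-competitive policy. Here $c_0$ and $\varepsilon$ are absolute constants (Theorem 3.2).
- For every $c\ge2$ and $\gamma_1<\sigma<\gamma_c$, deciding $\sigma$-safety is PSPACE-hard (Theorem 3.3).

The closest hardness results concern online matching with known distributions [10] and online games on a known graph [11]. They encode the hard instance in a description of the possible futures. In our setting the future is unrestricted, so the instance has to be encoded in the past. We do not optimize $\varepsilon$, which is very small, and we leave open the case $\sigma=\gamma_c$ with $2\le c<c_0$.

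## 2 ALGORITHM

We use the prices of [1], written level by level as in [12]. For $z\ge0$, let $i_u(z)$ be the number of slots of $u$ with weight at most $z$, where an empty slot has weight $0$. Given $\rho\le\gamma_c$, define the *reserve* of $u$ and its *score* for arrival $t$ by
$$r_u=\int_0^\infty(\rho-\gamma_{i_u(z)})^+dz,\qquad s_u=\int_0^{w_{u,t}}\gamma_{i_u(z)}\,dz .$$
For a feasible offline assignment $M$ of the arrivals in a history $h$, let $f_u$ be the number of slots of $u$ that $M$ leaves free. Define
$$\Phi_\rho(h)=P(h)-\max_M\Big\{\rho\,w(M)+\sum_u f_ur_u\Big\}.\tag{1}$$
The maximum is one weighted bipartite matching computation. By duality, it equals the minimum of $c\sum_u\alpha_u+\sum_t\beta_t$ subject to $\alpha_u+\beta_t\ge\rho w_{u,t}$, $\alpha_u\ge r_u$ and $\beta_t\ge0$. DULAM updates a single dual solution round by round. Algorithm 1 instead re-optimizes the whole dual solution in each round.

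> **Algorithm 1** Re-optimized safe dual set
>
> **for** each arrival $t$ **do**
> - **Inference.** Receive the proposed action, and let $h'$ be the history it would produce.
> - **Test.** Compute $\Phi_\rho(h')$.
> - **Matching.** If $\Phi_\rho(h')\ge0$, take the proposed action. Otherwise assign $t$ to a vertex of maximum score.
>
> **end for**

## 3 ANALYSIS

We first bound the loss of Algorithm 1, and then show that a loss of this order is necessary.

**Theorem 3.1.** *Let $L=\max_{0\le i\le c}\frac ic(\sigma-\gamma_i)$. Then $L\le2\sigma\lambda$, and Algorithm 1 with $\rho=\sigma-L$ is $\rho$-robust and $\sigma$-transparent. If $\sigma\le\gamma_1$, a history is $\sigma$-safe exactly when $\Phi_\sigma\ge0$.*

For $c=1$ there is thus no loss at any $\sigma$. For $\sigma=\gamma_c$ and $c\to\infty$, the guarantee tends to $0.5105\ldots$, while the target tends to $1-1/e$.

**Proof.** *Robustness.* Assigning $t$ to $u$ lowers $i_u(z)$ by one at each level $z<w_{u,t}$ with $i_u(z)\ge1$. The gain $\Delta P$ is the measure of these levels. Since $\gamma_i+c(\gamma_i-\gamma_{i-1})=1$ for $i\ge1$, we have
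$$r_u+s_u\ge\rho w_{u,t},\qquad \Delta r_u\ge0,\qquad \Delta P\ge s_u+c\,\Delta r_u.\tag{2}$$
The maximum in (1) rises by at most $\max_v(\rho w_{v,t}-r_v)^++c\,\Delta r_u$. This gives two facts.

- **(A)** A maximum-score assignment never decreases $\Phi_\rho$.
- **(B)** Any action decreases $\Phi_\rho$ by at most $\rho\max_vw_{v,t}$.

Initially $\Phi_\rho=0$, and $\Phi_\rho\ge0$ implies $P\ge\rho P^*$. By (A), the algorithm is $\rho$-robust, and every history with $\Phi_\rho\ge0$ is $\rho$-safe.

*Transparency.* It suffices to show that every $\sigma$-safe history $h$ has $\Phi_\rho(h)\ge0$. Fix $M$. Let $z_u=\sup\{z:i_u(z)<\sigma f_u\}$, or $0$ if this set is empty. Send $c$ private arrivals of weight $z_u$ to each $u$. Any continuation gains at most $\sum_u\int_0^{z_u}i_u(z)\,dz$, and the optimum becomes at least $w(M)+\sum_uf_uz_u$. Since $i_u$ is nondecreasing, safety gives
$$P(h)\ge\sigma w(M)+\sum_u\int(\sigma f_u-i_u(z))^+dz .$$
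Multiply this by $\rho/\sigma$, and add $1-\rho/\sigma$ times the identity $P(h)=\sum_u\int(c-i_u(z))\,dz$. We obtain $P(h)\ge\rho w(M)+\sum_u f_ur_u$, provided that
$$\rho(f-i/\sigma)^++(1-\rho/\sigma)(c-i)\ \ge\ f(\rho-\gamma_i)^+$$
for all $f\ge0$ and $0\le i\le c$. This is trivial if $\rho\le\gamma_i$. Otherwise the worst case is $f=i/\sigma$, where it reads $c(\sigma-\rho)\ge i(\sigma-\gamma_i)$. That holds by the definition of $L$.

Finally, concavity gives $\gamma_i\ge i/(2c)$. A positive term in $L$ therefore has $i/c<2\sigma$ and $\sigma-\gamma_i\le\lambda$, so $L\le2\sigma\lambda$. In particular, $\rho=\sigma$ when $\sigma\le\gamma_1$. ∎

From now on, reserves are taken with $\rho=\sigma$.

**Theorem 3.2.** *There are absolute constants $c_0$ and $\varepsilon>0$ with the following property. Let $c\ge c_0$ and $\gamma_1<\sigma\le\gamma_c$, and assume P ≠ NP. For every polynomial-time $(\sigma-\varepsilon\sigma\lambda)$-robust wrapper, there are infinitely many instances $\mathcal G$, each with a polynomial-time $\sigma$-competitive policy, such that*

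1. *the policy earns $P^*(\mathcal G)$ on $\mathcal G$;*
2. *the wrapper, given the policy's proposals, earns at most $(1-\varepsilon\sigma^2\lambda)P^*(\mathcal G)$.*

*This holds even if the wrapper receives $\mathcal G$ and the policy's program in advance, as untrusted advice. If $\sigma\ge2\gamma_1$ and NP ⊄ BPP, it also holds for randomized wrappers, with robustness and reward taken in expectation.*

A transparent wrapper would earn all of $P^*(\mathcal G)$, so the loss in Theorem 3.1 is optimal up to an absolute factor. The theorem also shows that maximizing expected reward subject to a competitive ratio is hard to approximate, even for a distribution supported on one known instance.

The hardness comes from a fixed cost. To exploit the free offline slots of a nearly full vertex, the adversary must let the algorithm fill that vertex. It therefore wants to pack the past arrivals into few vertices and exploit the others.

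**Proof.** We use Petrank's theorem [13]. There are constants $B\ge1$ and $\delta\in(0,1)$ for which the following problem is NP-hard. The input is a three-dimensional matching instance with three parts of size $m$ and with $n\le Bm$ triples. One must distinguish the case that a perfect matching exists (YES) from the case that every matching has at most $(1-\delta)m$ triples (NO). We may assume that $n\ge m$ and that $m$ is large.

*Step 1: parameters.* Put $\varepsilon_0=\delta/(28B)$ and $c_0=\lceil8/\varepsilon_0^2\rceil$, and let
$$\tau=\varepsilon_0\lambda,\quad \pi=\gamma_1+\tau,\quad j=\lceil c\tau/2\rceil,\quad \mu=(1-\pi)j/c,$$
$$\Gamma=\delta\tau cm/56,\qquad K=\mu c(n-m)+4\Gamma .$$
Then $\pi\le\min\{\sigma,\frac12\}$ and $1\le j\le\varepsilon_0c$. Also $\mu\ge\tau/4$, and $\mu\le q(1/c+\tau/2)\le\pi-\tau/2$. Hence the function $\varphi(f)=\min\{\pi f,\mu c\}$ satisfies
$$\varphi(f)\ge\mu f+\tfrac\tau4\min\{2f,\,c-f\}\qquad(0\le f\le c).\tag{3}$$
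Since $1-\pi=q-\tau$ and $\tau jn\le2\Gamma$, we also have
$$K\ge qj(n-m)+2\Gamma.\tag{4}$$
Take $m$ large enough that $\Gamma\ge3c$.

*Step 2: the instance.* The offline vertices are:

- $4n$ *bank* vertices;
- a *triple vertex* and a *twin* for each triple;
- $b$ *decoys*, where $b$ is chosen below;
- $m+b$ *light* vertices.

Edges to light vertices have weight $\sigma/2$, and all other edges have weight $1$. Write $c=c_1+c_2+c_3$ with each $c_k\ge\lfloor c/3\rfloor\ge2c/7$. The instance $\mathcal G$ and the intended actions, which we call the *script*, have five phases.

1. Each bank vertex gets $c$ private arrivals, which the script assigns to it.
2. For each triple, $c-j$ arrivals are adjacent to its triple vertex and its twin. The script assigns them to the triple vertex.
3. Each element of part $k$ produces $c_k$ arrivals, called *tokens*, adjacent to the vertices of all triples containing it. The $cm$ tokens are split into $m$ blocks of size $c$. Each block is also adjacent to its own light vertex, to which the script assigns it.
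4. There are $b$ blocks of $c$ arrivals. Each block is adjacent to its own decoy and its own light vertex. The script assigns it to the light vertex.
5. Each triple vertex gets $j$ private arrivals, and each twin and decoy gets $c$. The script assigns each to its neighbor.

The script fills every slot with its largest possible weight, so it earns $P^*(\mathcal G)$. Let $h_b$ be its history after phase 4. Then $P(h_b)=4cn+(c-j)n+\frac\sigma2c(m+b)$. Define
$$Q_b=P(h_b)+c(n+b),\qquad X_b=P(h_b)-\sigma Q_b+K .$$
Since $\sigma<2/3$ and $0\le K\le cn$, we have $c\le X_0\le7cn$. Also $X_b-X_{b+1}=\sigma(1+\sigma)c/2\in[\sigma c/2,c]$. Choose the largest $b$ with $X_b\ge c$. Then $X_b<2c$ and $b\le14n/\sigma$.

The total capacity $C=c|\mathcal U|$ is therefore at most $35cn/\sigma$. With $\varepsilon=\delta\varepsilon_0/(16\cdot56\cdot35B)$, we get
$$\Gamma\ge16\,\varepsilon\sigma\lambda C.\tag{5}$$

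*Step 3: a sharper certificate of safety.* Consider a history $h$ in which every triple vertex holds $c-j$ unit weights and has $j$ empty slots. Define $\Psi(h)$ as in (1), but for triple vertices replace $f_ur_u$ by $F(f_u)$, where
$$F(f)=\sigma f-\varphi(f)=\max\{(\sigma-\pi)f,\ \sigma f-(1-\pi)j\}.$$
We claim that $\Psi(h)\ge0$ implies that $h$ is $\sigma$-safe.

On triple vertices, at levels $z<1$, replace the price $\gamma_i$ by $\pi$ for every $i\ge1$. Assign each future arrival $t$ to a vertex of maximum modified score, and let $\beta_t$ be that score. Let $r'_u$ be the part of the reserve that comes from unmodified levels. For a triple vertex, let $z_u$ be the minimum of $1$ and its least slot weight, and set $\alpha_u=r'_u+\sigma-\pi+\pi z_u$. For other vertices set $\alpha_u=r'_u$.

In both cases $\alpha_u$ is the integral of $(\sigma-\text{price})^+$. It never decreases, and $\alpha_u+\beta_t\ge\sigma w_{u,t}$ for all future arrivals $t$.

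At unmodified levels, the accounting of (2) applies. At modified levels, the score is $\pi$ times the gain, and the total gain at $u$ is at least $jz_u$. So at any later time,
$$P\ge P(h)+\sum_t\beta_t+c\sum_u\big(r'_u-r'_u(h)\big)+(1-\pi)j\sum_{u\text{ triple}}z_u .$$
If $M$ is the restriction of an optimal assignment to the arrivals of $h$, then
$$\sigma P^*\le\sigma w(M)+\sum_t\beta_t+\sum_uf_u\alpha_u .$$
For a triple vertex, $r'_u(h)=0$. Moreover $f(\sigma-\pi+\pi z)-(1-\pi)jz\le F(f)$ for $z\in[0,1]$, because the left side is affine in $z$. Subtracting the two displays and using $f_u\le c$ gives $P-\sigma P^*\ge\Psi(h)$, which proves the claim.

*Step 4: in the NO case, the script extends to a $\sigma$-competitive policy.* By (A), $\Phi_\sigma\ge0$ throughout phase 1. At its end, $\Phi_\sigma=4cn(1-\sigma)\ge4cn/3$. Phases 2 and 3 have at most $2cn$ arrivals, so by (B) we keep $\Phi_\sigma\ge0$.

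Now consider $h_a$, the history after $a\le b$ blocks of phase 4, and fix an assignment $M$ of its arrivals. Let $x_u$ be the number of adjacent tokens that $M$ gives to triple vertex $u$. Call $u$ *heavy* if $c-x_u<c/7$.

A heavy vertex holds more than half of the tokens of each of its elements, so heavy triples are disjoint. Hence at least $\delta cm$ tokens are not held by heavy vertices. Each token held by no triple vertex adds one to $\sum_u(c-x_u)$, beyond $c(n-m)$. At a vertex that is not heavy, the last term of (3), with $f=c-x_u$, is at least $\tau x_u/14$. Therefore
$$\sum_u\varphi(c-x_u)\ge\mu c(n-m)+\tfrac{\tau}{14}\delta cm=K .$$

The contributions to the maximum defining $\Psi(h_a)$ are at most:

- $\sigma c$ for each bank vertex and each of the first $a$ decoys;
- $\sigma^2c/2$ for each of the $m+a$ filled light vertices;
- $\sigma$ for each phase 2 arrival;
- a further $\sigma x_u+F(c-x_u)=\sigma c-\varphi(c-x_u)$ for each triple vertex, since $F$ is nondecreasing.

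These sum to at most $\sigma Q_a-K$, so $\Psi(h_a)\ge X_a\ge c$. As in (B), each arrival of phase 4 lowers $\Psi$ by at most $\sigma$. Thus $\Psi\ge0$ inside the blocks too. In phase 5, the script's actions are maximum-score actions for the continuation of Step 3.

The policy follows the script while the arrivals agree with $\mathcal G$. After that it uses the maximum-score rule, with modified scores if phase 3 has been completed. Its program can be built in polynomial time from the triples, and it is $\sigma$-competitive in the NO case.

*Step 5: in the YES case, a robust wrapper loses reward.* Suppose the wrapper departs from the script on $d$ arrivals of phases 1–4. Replace phase 5 by the following attack.

Split the $n-m$ triple vertices outside the perfect matching into lists of size $c+1$, with at most $c$ left over. For each list, repeat the following $c$ times: send an arrival adjacent to the current list, and delete the vertex the wrapper chooses. If it chooses no list member, delete any one. Finally, send $c$ private arrivals to every deleted vertex, every leftover vertex and every light vertex.

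The optimum is now at least $Q_b$. It sends phase 2 to the twins, the tokens to the perfect matching, and phase 4 to the decoys. It sends the arrivals of each list to that list's last vertex, and fills the remaining vertices with private arrivals.

An algorithm that follows the script and then copies the wrapper's responses to the attack gains at most $j$ at each deleted or leftover vertex, and nothing elsewhere. There are at most $q(n-m)+1$ such vertices. Each departure changes the final reward by at most $1$. By (4) and $X_b<2c$, the wrapper earns at most
$$P(h_b)+qj(n-m)+c+d\ \le\ \sigma Q_b-2\Gamma+3c+d\ \le\ \sigma Q_b-\Gamma+d .$$
Robustness, $Q_b\le C$ and (5) now give $d\ge15\varepsilon\sigma\lambda C$.

The wrapper makes the same $d$ departures on $\mathcal G$. Let $y$ be the number of its slots that end with weight $0$ there. Each departure in phase 1, 3 or 4 leaves a distinct bank or light slot empty. Each departure in phase 2 leaves a slot of a triple vertex empty, unless a departure in phase 3 fills it. So $d\le2y$, and the wrapper falls short of $P^*(\mathcal G)$ by at least
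$$\sigma y/2\ \ge\ \sigma d/4\ \ge\ 3\varepsilon\sigma^2\lambda P^*(\mathcal G).$$

*Step 6: conclusion.* Suppose the shortfall were below $\varepsilon\sigma^2\lambda P^*(\mathcal G)$ on all but finitely many NO instances. Then running the wrapper on $\mathcal G$ would distinguish YES from NO in polynomial time. So infinitely many NO instances have at least this shortfall, and Step 4 supplies their policies.

For randomized wrappers with $\lambda\ge\gamma_1$, skip the lists and treat all $n-m$ vertices as leftovers. The attack is then oblivious. Its extra cost is at most $\gamma_1jn\le2\lambda Bm\le\Gamma/2$, by the choice of $c_0$. In the YES case this gives $\mathbb E[d]\ge7\varepsilon\sigma\lambda C$, so the expected shortfall is at least $\frac74\varepsilon\sigma^2\lambda P^*(\mathcal G)$. Independent runs distinguish this from an expected shortfall below $\varepsilon\sigma^2\lambda P^*(\mathcal G)$. ∎

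**Theorem 3.3.** *Let $c\ge2$ and $\gamma_1<\sigma<\gamma_c$. Deciding whether a history is $\sigma$-safe is PSPACE-hard. Unless P = PSPACE, no polynomial-time wrapper is both $\sigma$-robust and $\sigma$-transparent.*

With Theorem 3.1, this shows that $1/(c+1)$ is the exact point at which the largest safe set becomes intractable, for every $c\ge2$.

**Proof.** *Step 1: an auxiliary game.* There are $N$ disjoint pairs of vertices and a set of tokens. Each token is adjacent to some vertices and is either *required* or *optional*. An attacker repeatedly *queries* a new pair, and a defender *closes* one of its two vertices.

A *filling* assigns all required tokens, and any subset of the optional ones, to neighbors. Each closed vertex must get no token, its partner exactly $c-1$, and every other vertex exactly $c$. The attacker wins on reaching a position that has a filling. We show that deciding the winner is PSPACE-hard.

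Take a quantified formula $\exists x_1\forall y_1\cdots\exists x_\ell\forall y_\ell\,\psi$. As in Paired SAT [14], we use parities to neutralize the attacker's free order of play. Create a *choice pair* $(i,k,a)$ for all $1\le k\le i\le\ell$ and $a\in\{0,1\}$, and call $i$ its row. Label its two vertices $0$ and $1$, and let $y_i$ be the parity of the closed labels in row $i$. A position is *accepting* if, for some $x$, the queried choice pairs are exactly the pairs $(i,k,x_k)$ and $\psi(x,y)$ holds.

If the formula is true, the attacker reaches an accepting position row by row. If it is false, the defender waits until a query leaves row $i$ with exactly one queried pair $(i,k,a_k)$ for each $k\le i$. It then answers so that $y_i$ is the universal player's winning reply to $a_1,\dots,a_i$. No accepting position can arise.

It remains to express acceptance by fillings. Give each choice vertex $c$ required tokens of its own. For each such token $e$, introduce a Boolean variable $v_e$, meaning that $e$ is assigned elsewhere. In a filling, a choice vertex is closed exactly when all its variables are $1$, because $c\ge2$.

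Acceptance is thus a polynomial-time predicate of the $v_e$. Express it as a CNF with auxiliary variables. Replace each clause $l_1\vee\dots\vee l_k$ by the equations $\sum_ia_i=1$ and $a_i+a_i'+\bar l_i=1$, in new variables. Every equation says that exactly one listed literal is true. Create a required token for each equation, and regard each token $e$ above as containing one positive occurrence of $v_e$.

For a variable with $k$ occurrences, create a cycle of $2k+2$ *logic pairs*, with the following tokens.

- Each two consecutive pairs share a new required token, adjacent to their four vertices.
- Each positive occurrence gets its own even pair, and each negative occurrence its own odd pair. Both vertices of that pair are adjacent to the token of the occurrence.
- Each pair gets $c-1$ new required tokens, and then new optional tokens until it has $2c$ adjacent tokens. These are adjacent only to its two vertices.

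In a filling, an unqueried logic pair takes all $2c$ adjacent tokens. A queried one takes only its own $c-1$ required tokens, whichever vertex is closed. Queried and unqueried pairs therefore alternate around each cycle. Reading unqueried pairs as true literals solves the equations, so the position is accepting. Conversely, from an accepting position the attacker picks a solution and queries the logic pairs of false literals, which gives a filling. So the attacker wins exactly when the formula is true.

*Step 2: the history.* Let
$$\kappa=\min\{\gamma_1,\ \sigma-\gamma_1,\ \gamma_c-\sigma\},\qquad\Lambda=2^N,\qquad\theta=\Lambda/\kappa,\qquad g_0=10\theta/\kappa .$$
Set $g_u=\nu g_0$ for both vertices $u$ of the $\nu$-th pair. The history $h$ has four phases.

1. A bank vertex is filled by $c$ private arrivals of weight $W$.
2. Each game vertex $u$ is assigned $c-1$ arrivals that have weight $g_u$ both to $u$ and to a new twin of $u$. Now $r_u=(\sigma-\gamma_1)g_u\ge\Lambda$.
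3. Each token $t$ arrives with weight $(r_u+\beta_t)/\sigma$ to each neighbor $u$, and is rejected. Here $\beta_t=g_0$ if $t$ is required, and $\beta_t=0$ otherwise.
4. A private arrival of weight $W'$ at a new vertex is rejected.

Set $\alpha_u=r_u$ for all $u$. Set $\beta_t$ to $0$, $\sigma g_u$ and $\sigma W'$ in phases 1, 2 and 4 respectively. Every *slack* $\alpha_u+\beta_t-\sigma w_{u,t}$ is then nonnegative. Define the *deficit* $\xi=c\sum_u\alpha_u+\sum_t\beta_t-P$.

Choose $W$ so that $(1-\sigma)cW=\sigma\sum_t\max_uw_{u,t}$, where the sum is over phases 2 and 3. By (A) and (B), every proper prefix of $h$ is $\sigma$-safe. By (2), $\xi\le0$ before phase 4, so we can choose $W'$ to make $\xi=1$. All numbers have polynomially many bits. We show that $h$ is $\sigma$-safe exactly when the defender wins.

*Step 3: the attacker wins.* Implement a query by an arrival of weight $g=g_u$ to both vertices of the pair. The vertex that the algorithm chooses is declared closed. If it chooses neither, close either one. Once a filling exists, send $c$ private arrivals of weight $g_u$ to each closed vertex $u$. The algorithm gains at most $g$ per queried pair.

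Give each query $\beta_t=\gamma_1g$, give the private arrivals $\beta_t=0$, and raise $\alpha_u$ to $\sigma g$ at closed vertices. The dual objective grows by $(c+1)\gamma_1g=g$ per queried pair.

Offline, assign the tokens by the filling, each query to the vertex not closed, phase 2 to the twins, and private arrivals to their neighbors. All these edges have zero slack, and every vertex with a positive dual is saturated. So $\sigma P^*$ is at least the dual objective, which is at least $P+1$. Hence $h$ is unsafe.

*Step 4: the defender wins.* We must now answer arbitrary arrivals. We keep $\alpha=r$ and all slacks nonnegative. If some action and some choice of $\beta_t\ge0$ achieve this with $\xi\le0$, we take them. Then $\Phi_\sigma\ge0$ by weak duality, and (A) keeps us safe from then on. Assume this has not happened and is not possible in the current round.

Call a game vertex *open* if it has received nothing since $h$. Call all other offline vertices *idle*. We maintain two invariants, both true at $h$:

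- **(I1)** $0<\xi\le\Lambda$.
- **(I2)** The slot weights of an idle vertex differ by at most $3\theta$.

For the current arrival, let $d_u=\sigma w_{u,t}-r_u$ and $d^*=\max_ud_u^+$. By (2), assigning it to $u$ with $\beta_t=d^*$ lowers $\xi$ by at least $s_u-d^*$. Hence $s_u<d^*+\xi$ for every $u$. Also,
$$s_u-d_u=\int_0^{w_{u,t}}(\gamma_{i_u(z)}-\sigma)^+dz+\int_{w_{u,t}}^\infty(\sigma-\gamma_{i_u(z)})^+dz .\tag{6}$$
This is at least $\kappa$ times the amount by which $w_{u,t}$ exceeds the largest weight in $u$. For open $u$, it is at least $\kappa|w_{u,t}-g_u|$.

Call $u$ *near* if $d_u>d^*-\Lambda$. A near vertex has $s_u-d_u<2\Lambda$, which has two consequences.

- If it is idle, then $w_{u,t}$ exceeds its least slot weight by at most $5\theta$. Since $r_u$ is at least $\sigma$ times that weight, $d^*\le6\theta$.
- If it is open, then $|w_{u,t}-g_u|\le2\theta$. Hence $|d^*-\gamma_1g_u|\le3\theta$, and in particular $d^*\ge7\theta$.

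The values $\gamma_1g_u$ of different pairs are at least $10\theta$ apart. So only two cases occur.

*Case 1: no open vertex is near.* Set $\beta_t=d^*$. Reject if $d^*=0$. Otherwise assign the arrival to a maximizer of $d_u$, which is idle. By (6), $\xi$ falls by at least $\kappa$ times the rise in that vertex's largest weight.

*Case 2: near vertices exist, and they are all open and in one pair.* Assigning the arrival to a near vertex $u$ makes $\alpha_u\ge\sigma\min\{w_{u,t},g_u\}$. Afterwards,
$$\sigma w_{u,t}-\alpha_u\le2\theta\le d^*-\Lambda,\qquad\text{and }\alpha_u\text{ has risen by at least }\gamma_1g_u-2\theta\ge\Lambda.\tag{7}$$
Let $v$ maximize $d_v$. If every other vertex had $d_u\le d^*-\xi$, then assigning to $v$ with $\beta_t=d^*-\xi$ would be feasible by (7) and would clear the deficit. So the partner of $v$ is open and has $d_u>d^*-\xi$. Treat the arrival as a query to this pair. Assign it to the vertex that the defender's winning strategy closes, and set $\beta_t=d^*$. The deficit at most doubles.

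Case 2 occurs at most $N$ times, which gives (I1). It also shows that the increases of $\xi$ total at most $\Lambda-1$, so the decreases total less than $\Lambda$. Thus Case 1 raises largest weights by at most $\theta$ in all. The weights of a newly closed vertex differ by at most $2\theta$, so (I2) holds.

Suppose that $P<\sigma P^*$ at some time. Then the dual objective exceeds $\sigma P^*$ by less than $\Lambda$. For an optimal assignment, this excess is the sum of the slacks of its edges, the $\beta_t$ of its unmatched arrivals, and the $\alpha_u$ of its free slots. So this assignment fills every open vertex, matches every query and every required token, and uses only edges of slack below $\Lambda$.

At an open vertex, such edges come only from adjacent tokens and from the query to its own pair. By (7), a required token has such edges only to open neighbors, and a query only to the open vertex of its pair. The tokens assigned to open vertices therefore form a filling. This contradicts the defender's win, so $h$ is safe.

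*Step 5: wrappers.* If $h$ is safe, then all its prefixes are safe. Some $\sigma$-competitive policy therefore produces $h$, and a $\sigma$-transparent wrapper carries out all its actions. If $h$ is unsafe, a $\sigma$-robust wrapper cannot carry them all out. Running a wrapper with both properties on $h$ thus decides the formula. ∎

## REFERENCES

[1] Jon Feldman, Nitish Korula, Vahab Mirrokni, S. Muthukrishnan, and Martin Pál. Online ad assignment with free disposal. In *WINE*, 2009.

[2] Bala Kalyanasundaram and Kirk Pruhs. An optimal deterministic algorithm for online b-matching. *Theoretical Computer Science*, 233, 2000.

[3] Jianyi Yang. Dual-learning-augmented algorithm for edge-weighted online bipartite matching. Manuscript.

[4] Mohammed Alshiekh, Roderick Bloem, Rüdiger Ehlers, Bettina Könighofer, Scott Niekum, and Ufuk Topcu. Safe reinforcement learning via shielding. In *AAAI*, 2018.

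[5] Pengfei Li, Jianyi Yang, and Shaolei Ren. Learning for edge-weighted online bipartite matching with robustness guarantees. In *ICML*, 2023.

[6] Fabian Spaeh and Alina Ene. Online ad allocation with predictions. In *NeurIPS*, 2023.

[7] Davin Choo, Billy Jin, and Yongho Shin. Learning-augmented online bipartite fractional matching. arXiv:2505.19252, 2025.

[8] Alexander Lindermayr, Nicole Megow, and Lauren Paul. Consistency–robustness tradeoffs for online bipartite allocation with multiple stages. arXiv:2609.15837, 2026.

[9] Santiago Balseiro, Christian Kroer, and Rachitesh Kumar. Single-leg revenue management with advice. arXiv:2202.10939, 2022.

[10] Christos Papadimitriou, Tristan Pollner, Amin Saberi, and David Wajc. Online stochastic max-weight bipartite matching: Beyond prophet inequalities. In *EC*, 2021.

[11] Janosch Fuchs, Christoph Grüne, and Tom Janßen. The complexity of online graph games. arXiv:2210.01694, 2022.

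[12] Nikhil Devanur, Zhiyi Huang, Nitish Korula, Vahab Mirrokni, and Qiqi Yan. Whole-page optimization and submodular welfare maximization with online bidders. In *EC*, 2013.

[13] Erez Petrank. The hardness of approximation: Gap location. *Computational Complexity*, 4, 1994.

[14] Valentin Gledel, Nacim Oijid, Sébastien Tavenas, and Stéphan Thomassé. On the complexity of Client-Waiter and Waiter-Client games. Preprint, 2024.
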